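\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\pr}{\mathbf{Pr}}
\DeclareMathOperator*{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\gaus}{\mathcal{N}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\polylog}{\mathrm{polylog}}
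\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of Reliable Learnability of Gaussian Halfspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diakonikolas, Ren and Zarifis (2024) proved that Gaussian halfspaces on $\R^d$
can be reliably learned in time $d^{O(\log\min\{1/\alpha,1/\eps\})}$ times a
dimension-free factor, where $\alpha$ is the bias of the best halfspace and
$\eps$ is the accuracy. They also showed that Statistical Query algorithms need
complexity $d^{\Omega(\log(1/\alpha))}$. We give a short, self-contained proof
of both statements. Our learner repeatedly fits a low-degree polynomial to its
own false positives and steps along the gradient of that polynomial at a random
point. The simpler analysis also gives a better bound: the dimension-free
factor, previously as large as $2^{\poly(1/\eps)}$, becomes
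$2^{\polylog(1/\eps)}$ for every bias. The hard instances are obtained by
minimizing a logistic loss in finitely many variables.
\end{abstract}

\section{Introduction}

A halfspace is a classifier $\bx\mapsto\sign(\ip{\bw}{\bx}-t)$ on $\R^d$. We
allow $\bw=\mathbf 0$, so the two constant functions count as halfspaces. How
hard halfspaces are to learn from noisy data depends greatly on the guarantee
that is asked for. This paper concerns the reliable model of Kalai, Kanade and
Mansour~\cite{KKM12}, which is designed for applications where false positives
are unacceptable.

\begin{definition}[Reliable Learning]
Let $D$ be a distribution on $\R^d\times\{\pm1\}$ whose $\bx$-marginal is the
standard Gaussian $\gaus_d$. For $h:\R^d\to\{\pm1\}$ put
\[
R_+(h)=\pr_D[h(\bx)=1,\ y=-1],\qquad R_-(h)=\pr_D[h(\bx)=-1,\ y=1].
\]
The \emph{optimal halfspace} $f$ minimizes $R_-$ among halfspaces with
$R_+=0$. Its \emph{bias} is $\alpha=\min\{\pr[f(\bx)=1],\pr[f(\bx)=-1]\}$. A
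hypothesis $h$ is \emph{$\eps$-reliable} if $R_+(h)\le\eps$ and
$R_-(h)\le R_-(f)+\eps$.
\end{definition}

Reliable learning reduces to agnostic learning~\cite{KKM12}, but for Gaussian
halfspaces the latter has Statistical Query (SQ) complexity
$d^{\Omega(1/\eps^2)}$~\cite{DKPZ21}. Diakonikolas, Ren and
Zarifis~\cite{DRZ24} showed that the reliable problem is much easier. Their
main theorem gives a learner that outputs a halfspace and has complexity
\begin{equation}\label{eq:drz}
d^{O(\log\min\{1/\alpha,1/\eps\})}\cdot
\min\Big(2^{\log(1/\eps)^{O(\log(1/\alpha))}},\ 2^{\poly(1/\eps)}\Big),
\end{equation}
together with an SQ lower bound of $d^{\Omega(\log(1/\alpha))}$. We give a
short proof of their theorem, in the following stronger form.

\begin{theorem}[Main Result]\label{thm:main}
Let $\eps,\delta\in(0,1/2)$. Let $D$ have $\bx$-marginal $\gaus_d$ and an
optimal halfspace of bias $\alpha$, and put $K=\log_2\min\{1/\alpha,1/\eps\}$.
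There is an algorithm, which is not given $\alpha$, such that with probability
at least $1-\delta$ it draws at most
\[
N=d^{O(K)}\cdot 2^{O(K^4\log^3(1/\eps))}\cdot\log(1/\delta)
\]
samples, runs in time $\poly(N,d)$, and outputs an $\eps$-reliable halfspace.
Conversely, when $\eps<\alpha/2$, SQ algorithms for this task need complexity
$d^{\Omega(\log(1/\alpha))}$, in the sense of Theorem~\ref{thm:sq}.
\end{theorem}

The middle factor of $N$ is at most $2^{O(\log^7(1/\eps))}$. As
$\alpha\le1/2$, this is within each of the two terms of the minimum
in~\eqref{eq:drz}. Beyond elementary probability, the proof uses only textbook
Hermite identities and Gaussian hypercontractivity. No step is deferred.

\subsection{Overview of Techniques}

\paragraph{SQ Lower Bound}
We need a conditional label probability $\eta:\R\to[0,1]$ that equals $1$ on a
Gaussian tail of mass $\alpha$, yet looks constant to polynomials of degree
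$\Theta(\log(1/\alpha))$. Off the tail we let $\eta$ be the logistic function
of a polynomial, so that it automatically takes values in $(0,1)$. The moment
conditions then say that the gradient of a certain function of this polynomial
vanishes. It is enough to check that this function has a minimum.

\paragraph{Reliable Learning Algorithm}
Suppose that $\sign(\ip{\bw^*}{\bx}-t)$, with $\|\bw^*\|=1$, has no false
positives. We keep a vector $\bw$ in the unit \emph{ball} and predict with
$\sign(\ip{\bw}{\bx}-t\|\bw\|)$. Let $\bu$ be the unit vector pointing from
$\bw$ to $\bw^*$. The analysis rests on three observations.
\begin{enumerate}[leftmargin=*]
\item By the triangle inequality, our false positives satisfy
$\ip{\bu}{\bx}\le\max(t,0)$.
\item They therefore have a large Hermite moment along $\bu$, of some order
$j=O(1+t^2)$. The test function $(1+z)^k$ shows this. It means that the
degree-$j$ Hermite part $P$ of their density grows quickly along $\bu$.
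\item If a polynomial grows quickly along $\bu$, then by the mean value theorem
its gradient correlates with $\bu$ under some shifted Gaussian. The shift has
length $\polylog(1/\eps)$, so the same is true of a standard Gaussian point
with probability $2^{-\polylog(1/\eps)}$.
\end{enumerate}
After $\polylog(1/\eps)$ consecutive lucky gradient steps we are close to
$\bw^*$. We restart until this happens.

\paragraph{Technical Comparison with Prior Work}
The plan of extracting a random direction from low-degree moments, and
restarting until every step is lucky, comes from~\cite{DKKTZ22,DRZ24}. So does
the use of a polynomial of degree $O(1+t^2)$ to detect an empty halfspace.
Restricting attention to negative examples, and bounding their moments by
hypercontractivity, is due to~\cite{DRZ24}. What changes is how the plan is
carried out.
\begin{itemize}[leftmargin=*]
\item The walk in~\cite{DRZ24} stays on the sphere. It conditions on a region,
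projects onto $\bw^\perp$, and verifies in two cases that the result is again a
reliable learning instance. When $\alpha$ is unknown, negative thresholds go to
a separate convex program. Observation~1 replaces all of this.
\item Observation~2 replaces the sign-matching polynomial and its
interval-by-interval analysis.
\item Observation~3 replaces the singular subspaces of flattened Chow tensors,
which are analyzed in two versions, one for each term of~\eqref{eq:drz}. It is
also the source of the better bound. For small $\alpha$, a random vector in
those subspaces is only guaranteed correlation $\poly(\eps)$, whereas a lucky
gradient has correlation $1/\polylog(1/\eps)$.
\item The lower bound of~\cite{DRZ24} uses infinite-dimensional LP duality,
including a proof that a cone in $L^1\times\R$ is closed. We keep their
comparison of the $L^1$ and $L^2$ norms of a polynomial, but need no duality
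theorem.
\end{itemize}

\subsection{Related Work}

We know of no proof of~\eqref{eq:drz} other than the original one. The closest
later work is by Diakonikolas, Iakovidis, Kane and Ma~\cite{DIKM26}, who use a
recursive partition of space to reliably learn unions of halfspaces under more
general marginals. For one Gaussian halfspace, their Theorem~1.12 gives
$d^m\exp(m^{O(m)})$ with $m=O(\log(1/\eps))$. This does not adapt to $\alpha$
and does not imply~\eqref{eq:drz}.

Several of our tools have precedents elsewhere. Gradients of a fitted
polynomial are used for proper agnostic learning in~\cite{DKKTZ21,TV26},
through the spectrum of $\E[\nabla P\,\nabla P^\top]$. Waiting for a Gaussian
vector that is unusually well aligned with a hidden direction is a known device
in tensor decomposition~\cite{BKS15,MSS16}, and is applied to halfspaces
in~\cite{APS26}. The logistic form of our hard instance is the classical
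maximum-entropy solution of a bounded moment problem; see~\cite{BL91}. The
passage from moment matching to SQ hardness is the hidden-direction method
of~\cite{DKS17,DKPZ21}, with the counting argument of~\cite{Szo09,FGRVX17}. We
include its proof.

\subsection{Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm and $\Phi$ for the standard normal
distribution function, and we set $\sign(0)=1$. Unless stated otherwise,
$\bx\sim\gaus_d$ and $z\sim\gaus_1$. For a scalar or vector function $F$, let
$\|F\|_r=\E[\|F(\bx)\|^r]^{1/r}$.

Let $\He_j$ be the Hermite polynomials, defined by
$e^{az-a^2/2}=\sum_j a^j\He_j(z)/j!$. The products
$H_J(\bx)=\prod_i\He_{J_i}(x_i)/\sqrt{J_i!}$, over multi-indices $J$, form an
orthonormal basis of $L^2(\gaus_d)$. At most $d^j$ of them have total degree
$|J|=j$. We call their span $W_j$, and write $F^{[j]}$ for the orthogonal
projection of $F$ onto $W_j$. The following facts are standard;
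see~\cite[Chapter~11]{OD14} or~\cite{Jan97}.

\begin{fact}\label{fact:hermite}
Let $\bu,\bv$ be unit vectors.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $\He_j(\ip{\bu}{\bx})\in W_j$, and
$\E[\He_j(\ip{\bu}{\bx})\He_j(\ip{\bv}{\bx})]=j!\,\ip{\bu}{\bv}^j$.
\item Every univariate polynomial $q$ equals
$\sum_j\E[q^{(j)}(z)]\,\He_j/j!$.
\item $\E[F(\bx+a\bu)]=\E[F(\bx)e^{a\ip{\bu}{\bx}-a^2/2}]$ for
$F\in L^2(\gaus_d)$. When $F\in W_j$, this equals
$a^j\,\E[F(\bx)\He_j(\ip{\bu}{\bx})]/j!$.
\item A polynomial $P$ of degree at most $j$ satisfies
$\|\nabla P\|_2\le\sqrt j\,\|P\|_2$.
\end{enumerate}
\end{fact}

\begin{fact}[Hypercontractivity]
If $P$ is a polynomial of degree at most $j$ and $r\ge2$, then
$\|P\|_r\le(r-1)^{j/2}\|P\|_2$.
\end{fact}

\section{A Gradient Algorithm for Reliable Learning}\label{sec:alg}

This section proves the algorithmic part of Theorem~\ref{thm:main}. After
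replacing $\eps$ by $1/\lceil4/\eps\rceil$, we may assume that $1/\eps\ge8$ is
an integer and aim for a $4\eps$-reliable halfspace. To a threshold $t\in\R$ we
attach the parameters
\begin{equation}\label{eq:params}
s=\max(t,0),\qquad k=\text{the least odd integer}\ge16(1+s)^2,\qquad
L=50k\sqrt\ell,
\end{equation}
where $\ell=\ln(1/\eps)\ge2$. Section~\ref{ssec:dir} shows how to find one step
direction. Section~\ref{ssec:walk} chains the steps together and searches over
$t$.

\subsection{Finding a Correlated Direction}\label{ssec:dir}

The following procedure is given an event $A\subseteq\R^d\times\{\pm1\}$, which
will be the set of false positives of the current hypothesis.

\begin{center}\fbox{\parbox{5.9in}{
\textbf{Algorithm 1:} $\textsc{Direction}(A)$.
\begin{enumerate}[leftmargin=8mm]
\item Choose $j\in\{1,\dots,k\}$ uniformly at random. Draw
$n=\lceil8d^k(3k)^{2k}/\eps^2\rceil$ fresh samples.
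\item Let $P=\sum_{|J|=j}c_JH_J$, where $c_J$ is the sample mean of
$\ind_A(\bx,y)H_J(\bx)$.
\item Draw $\bx_0\sim\gaus_d$ and return
$\bv=\pm\nabla P(\bx_0)/\|\nabla P(\bx_0)\|$ with a uniformly random sign. If
the gradient is zero, return any unit vector.
\end{enumerate}}}
\end{center}

\begin{proposition}\label{prop:dir}
Suppose that $\pr_D[A]\ge\eps$, and that $\bu$ is a unit vector with
$\ip{\bu}{\bx}\le s$ almost surely on $A$. Then the output of Algorithm~1
satisfies $\ip{\bu}{\bv}\ge1/(2L)$ with probability at least $e^{-2L^2}$.
\end{proposition}

The proof uses two lemmas. The first says that a missing tail is visible in a
low-order moment.

\begin{lemma}[A Large Hermite Moment]\label{lem:moment}
Let $Z$ be a random variable with finite moments and $Z\le s$ almost surely.
Then $|\E[\He_j(Z)]|/j!\ge(3k)^{-j}$ for some $j\in\{1,\dots,k\}$.
\end{lemma}

\begin{proof}
Let $q(z)=(1+z)^k$, and let $\mu_i=\E[(1+z)^i]$ for $z\sim\gaus_1$. Binomial
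expansion shows that $1=\mu_0\le\mu_1\le\cdots$, and that
\[
\mu_k\ge k\,\E[z^{k-1}]=k!!\ge\sqrt{k!}\ge(\sqrt k/2)^k\ge2(1+s)^k .
\]
Since $k$ is odd, $q$ is increasing, so $\E[q(Z)]\le q(s)\le\mu_k/2$. Also
$0\le\E[q^{(j)}(z)]\le k^j\mu_{k-j}\le k^j\mu_k$. If the lemma failed,
Fact~\ref{fact:hermite}(b) would give
$\E[q(Z)]\ge\mu_k\big(1-\sum_{j=1}^k3^{-j}\big)>\mu_k/2$, a contradiction.
\end{proof}

The second lemma turns growth along $\bu$ into a gradient that correlates with
$\bu$.

\begin{lemma}[Correlation of a Random Gradient]\label{lem:grad}
Let $j\ge1$, let $P\ne0$ be a polynomial of degree at most $j$, and let $\bu$
be a unit vector with $|\E[P(\bx+L\bu)]|\ge e^j\|P\|_2$. Then the set
\[
G=\big\{\bx:\ |\ip{\bu}{\nabla P(\bx)}|>\|\nabla P(\bx)\|/(2L)\big\}
\]
has Gaussian measure at least $e^{-L^2-10j}$.
\end{lemma}

\begin{proof}
Put $P_a(\bx)=P(\bx+a\bu)$ and $Q_a=\partial_aP_a=\ip{\bu}{\nabla P_a}$. By
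hypothesis, $\ln\|P_a\|_2$ increases by at least $j$ between $a=0$ and $a=L$.
Its derivative is $\E[P_aQ_a]/\|P_a\|_2^2\le\|Q_a\|_2/\|P_a\|_2$. By the mean
value theorem and Fact~\ref{fact:hermite}(d), some $a\in[0,L]$ has
\[
\|Q_a\|_2\ \ge\ \frac jL\,\|P_a\|_2\ \ge\ \frac1L\,\|\nabla P_a\|_2 .
\]
In particular $Q_a\neq0$. Let $B=\{\bx:\bx+a\bu\in G\}$. Outside $B$ we have
$|Q_a|\le\|\nabla P_a\|/(2L)$ pointwise. Hence, by H\"older's inequality and
hypercontractivity,
\[
\|Q_a\|_2\le\frac{\|\nabla P_a\|_2}{2L}+\|Q_a\|_4\pr[B]^{1/4}
\le\Big(\frac12+3^{j/2}\pr[B]^{1/4}\Big)\|Q_a\|_2 .
\]
Thus $\pr[B]\ge9^{-j}/16\ge e^{-5j}$. Finally, Fact~\ref{fact:hermite}(c) and
Cauchy--Schwarz give
\[
e^{-5j}\le\pr[B]=\E\big[\ind_G(\bx)\,e^{a\ip{\bu}{\bx}-a^2/2}\big]
\le\pr[G]^{1/2}e^{L^2/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dir}]
Let $\varphi(\bx)=\pr_D[A\mid\bx]\in[0,1]$ and $\gamma=\E[\varphi]\ge\eps$.
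Apply Lemma~\ref{lem:moment} to $\ip{\bu}{\bx}$ conditioned on $A$. By
Fact~\ref{fact:hermite}(a), we obtain $j\in\{1,\dots,k\}$ with
\begin{equation}\label{eq:moment}
\big|\E[\varphi^{[j]}(\bx)\He_j(\ip{\bu}{\bx})]\big|/j!\ \ge\ \gamma\,(3k)^{-j}.
\end{equation}
Algorithm~1 picks this $j$ with probability $1/k$; suppose that it does. Each
$c_J$ has mean $\E[\varphi H_J]$ and variance at most $1/n$, so
$\|P-\varphi^{[j]}\|_2^2$ has expectation at most $d^k/n$. By Markov's
inequality, with probability at least $1/2$,
\begin{equation}\label{eq:est}
\|P-\varphi^{[j]}\|_2\le\tfrac12\,\eps\,(3k)^{-k}.
\end{equation}
Suppose that this holds too. Replacing $\varphi^{[j]}$ by $P$ changes the left
side of~\eqref{eq:moment} by at most $\|P-\varphi^{[j]}\|_2$. So
Fact~\ref{fact:hermite}(c) and $L=50k\sqrt\ell\ge18ek\sqrt\ell$ give
\begin{equation}\label{eq:growth}
|\E[P(\bx+L\bu)]|\ \ge\ \frac\gamma2\Big(\frac L{3k}\Big)^j
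\ \ge\ e^j\cdot3\gamma\,\ell^{j/2}.
\end{equation}
We bound $\|P\|_2$ by the usual proof of the level-$j$
inequality~\cite[Section~9.5]{OD14}. H\"older's inequality,
$0\le\varphi\le1$, hypercontractivity and $\gamma^{-1/\ell}\le e$ give
\[
\|\varphi^{[j]}\|_2^2=\E[\varphi\,\varphi^{[j]}]
\le\gamma^{1-1/\ell}\,\|\varphi^{[j]}\|_\ell
\le e\gamma\,\ell^{j/2}\,\|\varphi^{[j]}\|_2 .
\]
With~\eqref{eq:est}, this yields $\|P\|_2\le3\gamma\ell^{j/2}$. In view
of~\eqref{eq:growth}, Lemma~\ref{lem:grad} applies to $P$. The algorithm then
succeeds whenever $\bx_0\in G$ and the sign is correct. Overall it succeeds
with probability at least $\frac1{4k}e^{-L^2-10k}\ge e^{-2L^2}$.
\end{proof}

\subsection{Random Walk in the Unit Ball}\label{ssec:walk}

For $\|\bw\|\le1$, define
\[
h_\bw(\bx)=\sign\big(\ip{\bw}{\bx}-t\|\bw\|\big),\qquad
A_\bw=\{(\bx,y):\ h_\bw(\bx)=1,\ y=-1\}.
\]
Note that $\pr[h_\bw(\bx)=1]\ge1-\Phi(t)$, with equality unless
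$\bw=\mathbf 0$. Let $\Pi$ be the nearest-point projection onto the unit ball,
and set
\[
\zeta=1/(2L),\qquad r_i=(1-\zeta^2)^{i/2},\qquad T=\lceil4\ell/\zeta^2\rceil .
\]
The \emph{walk with threshold $t$} is the sequence $\bw_0,\dots,\bw_T$ given by
\[
\bw_0=\mathbf 0,\qquad \bv_i=\textsc{Direction}(A_{\bw_i}),\qquad
\bw_{i+1}=\Pi(\bw_i+\zeta r_i\bv_i).
\]

\begin{proposition}\label{prop:walk}
Suppose that $R_+(h_{\bw^*})=0$ for some unit vector $\bw^*$. Then, with
probability at least $e^{-2L^2T}$, some $i\le T$ has $R_+(h_{\bw_i})\le\eps$.
\end{proposition}

All the geometry that we need is in the next lemma.

\begin{lemma}[Location of the False Positives]\label{lem:geom}
Let $\bw^*$ be as above, and suppose that $\|\bw\|\le1$ and $R_+(h_\bw)>\eps$.
Then $\ip{\bw^*-\bw}{\bx}\le s\|\bw^*-\bw\|$ almost surely on $A_\bw$, and
$\|\bw^*-\bw\|>\eps^2$.
\end{lemma}

\begin{proof}
Almost surely on $A_\bw$, we have $\ip{\bw^*}{\bx}<t$ and
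$\ip{\bw}{\bx}\ge t\|\bw\|$. Subtracting gives
\[
\ip{\bw^*-\bw}{\bx}\le t(1-\|\bw\|)\le s\|\bw^*-\bw\|,
\]
since $0\le1-\|\bw\|\le\|\bw^*-\bw\|$. Now suppose that
$\|\bw^*-\bw\|\le\eps^2$. Then $\bar\bw=\bw/\|\bw\|$ is within $2\eps^2$ of
$\bw^*$. Almost surely on $A_\bw$, either $\ip{\bar\bw}{\bx}\in[t,t+\eps]$ or
$\ip{\bar\bw-\bw^*}{\bx}>\eps$. The first event has probability at most
$\eps/2$, and the second at most $4\eps^2\le\eps/2$ by Chebyshev's inequality.
This contradicts $R_+(h_\bw)>\eps$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:walk}]
Let $E_i$ be the event that $\|\bw^*-\bw_i\|\le r_i$, or that one of
$h_{\bw_0},\dots,h_{\bw_i}$ has $R_+\le\eps$. The event $E_0$ is certain. Since
$r_T\le\eps^2$, Lemma~\ref{lem:geom} shows that $E_T$ implies the conclusion.
So it suffices to prove that $\pr[E_{i+1}\mid E_i]\ge e^{-2L^2}$.

Condition on a history $\bw_0,\dots,\bw_i$ in $E_i$. We may assume that
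$R_+(h_{\bw_i})>\eps$ and that $\rho=\|\bw^*-\bw_i\|\le r_i$, as otherwise
$E_{i+1}$ already holds. By Lemma~\ref{lem:geom}, Proposition~\ref{prop:dir}
applies to $A_{\bw_i}$ and $\bu=(\bw^*-\bw_i)/\rho$. So
$\ip{\bu}{\bv_i}\ge\zeta$ with probability at least $e^{-2L^2}$. In that case,
since $\Pi$ does not increase the distance to $\bw^*$,
\[
\|\bw^*-\bw_{i+1}\|^2\le\rho^2-2\zeta^2r_i\rho+\zeta^2r_i^2
=(1-\zeta^2)\rho^2+\zeta^2(r_i-\rho)^2\le(1-\zeta^2)r_i^2=r_{i+1}^2 .
\]
The last inequality uses $\zeta^2\le1/2$ and $0\le\rho\le r_i$.
\end{proof}

It remains to find the threshold. We try thresholds in increasing order, so
that the expensive ones are reached only when $\alpha$ is small.

\begin{center}\fbox{\parbox{5.9in}{
\textbf{Algorithm 2: The Reliable Learner.}
\begin{enumerate}[leftmargin=8mm]
\item For $p=1-\eps,\ 1-2\eps,\ \dots,\ \eps$:
\begin{enumerate}
\item Put $t=\Phi^{-1}(1-p)$. Run $\lceil e^{2L^2T}\ln(2/\delta)\rceil$
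independent walks with threshold $t$, and let $S$ be the list of all
hypotheses $h_{\bw_i}$ that they visit.
\item Estimate $R_+(h)$ for all $h\in S$ from
$O(\eps^{-2}\log(|S|/(\eps\delta)))$ fresh samples. If some estimate is at most
$2\eps$, output that $h$ and stop.
\end{enumerate}
\item Output the constant $-1$.
\end{enumerate}}}
\end{center}

\begin{proof}[Proof of the algorithmic part of Theorem~\ref{thm:main}]
By Hoeffding's inequality and a union bound, with probability at least
$1-\delta/2$ all estimates in all rounds are accurate to within $\eps$. On this
event, the output $h$ has $R_+(h)\le3\eps$.

Let $f$ be the optimal halfspace and let $\beta=\pr[f(\bx)=1]\ge\alpha$.
Suppose first that $\beta\ge\eps$, and let $p^*$ be the largest grid value not
exceeding $\beta$. In round $p^*$, the positive region of $f$ contains that of
$h_{\bw^*}$ for some unit vector $\bw^*$, so $R_+(h_{\bw^*})=0$. By
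Proposition~\ref{prop:walk}, except with probability $\delta/2$, the list of
this round contains a hypothesis with $R_+\le\eps$. The algorithm therefore
stops no later than round $p^*$. Since $p^*\ge\max(\eps,\beta-\eps)\ge\beta/2$,
we conclude that
\begin{equation}\label{eq:stop}
\pr[h(\bx)=1]\ge\beta-\eps,\quad\text{and every executed round has }
p\ge\max(\eps,\alpha/2).
\end{equation}
If instead $\beta<\eps$, then~\eqref{eq:stop} holds trivially.

Every classifier satisfies $R_-(h)=\pr[y=1]-\pr[h(\bx)=1]+R_+(h)$. Applying
this to $h$ and to $f$,
\[
R_-(h)-R_-(f)=\beta-\pr[h(\bx)=1]+R_+(h)\le4\eps .
\]
So $h$ is $4\eps$-reliable.

For the complexity, the tail bound $p\le e^{-s^2/2}$ together
with~\eqref{eq:params} and~\eqref{eq:stop} gives $k=O(K)$ in every executed
round. Thus $L^2T=O(L^4\ell)=O(K^4\ell^3)$, and each step of a walk draws
$n=d^{O(K)}2^{O(K^2+\ell)}$ samples. There are fewer than $1/\eps$ rounds, so
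the total is at most $N$, and all computations take time $\poly(N,d)$. (If
$\alpha$ is known, skipping the rounds with $p<\alpha/2$ makes these resource
bounds hold with certainty.)
\end{proof}

\section{SQ Lower Bound via Logistic Moment Matching}\label{sec:lb}

An SQ algorithm accesses $D$ only by submitting functions
$\psi:\R^d\times\{\pm1\}\to[-1,1]$. A query of tolerance $\tau$ may be answered
by any number within $\tau$ of $\E_D[\psi]$. The precise form of the hardness
part of Theorem~\ref{thm:main} is as follows. The learner may be randomized and
need not output a halfspace.

\begin{theorem}[SQ Lower Bound]\label{thm:sq}
Fix a constant $b\in(0,1)$ and let $d$ be sufficiently large. Let
$e^{-d^b}\le\alpha\le10^{-3}$ and $\eps<\alpha/2$. Suppose that an SQ algorithm
outputs an $\eps$-reliable hypothesis with probability at least $2/3$ whenever
$D$ has marginal $\gaus_d$ and an optimal halfspace of bias $\alpha$. Then it
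makes either a query of tolerance $d^{-\Omega(\log(1/\alpha))}$ or at least
$2^{\sqrt d}$ queries.
\end{theorem}

Remark~\ref{rem:range} compares this range of parameters with that
of~\cite{DRZ24}.

\paragraph{Proof Overview}
We construct a one-dimensional instance and place it along one of many nearly
orthogonal directions. Any bounded function correlates with only a few of the
resulting instances. This applies to each query, and also to the output
hypothesis, which has to correlate with the true instance.

\begin{lemma}[Moment Matching]\label{lem:match}
Let $0<\alpha\le10^{-3}$, $t=\Phi^{-1}(1-\alpha)$ and
$m=\lfloor\frac14\ln(1/\alpha)\rfloor$. There is a function
$\eta:\R\to[0,1]$ such that $\eta(z)=1$ if and only if $z\ge t$, and
$\E[(\eta(z)-\frac14)\,q(z)]=0$ for all polynomials $q$ of degree at most $m$.
\end{lemma}

\begin{proof}
On the space of polynomials of degree at most $m$, consider the continuous
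function
\[
\Psi(q)=\E\Big[\ind\{z<t\}\ln\big(1+e^{q(z)}\big)+\ind\{z\ge t\}\,q(z)
-\tfrac14q(z)\Big].
\]
The integrand is at least $\frac14|q|$ where $z<t$, and at least
$\frac14|q|-|q|$ where $z\ge t$. H\"older's inequality and hypercontractivity
give $\|q\|_2^3\le\|q\|_1\|q\|_4^2\le3^m\|q\|_1\|q\|_2^2$, that is,
$\|q\|_2\le3^m\|q\|_1$. By Cauchy--Schwarz,
\[
\Psi(q)\ge\tfrac14\|q\|_1-\sqrt\alpha\,\|q\|_2
\ge\big(\tfrac14-3^m\sqrt\alpha\big)\|q\|_1 .
\]
Here $3^m\sqrt\alpha\le\alpha^{0.225}<\frac14$. So $\Psi(q)\to\infty$ as
$\|q\|_1\to\infty$ in this finite-dimensional space, and $\Psi$ has a minimizer
$q_0$. Put $\eta(z)=1/(1+e^{-q_0(z)})$ for $z<t$, and $\eta(z)=1$ for $z\ge t$.
The integrand is Lipschitz in $q(z)$, so we may differentiate under the
expectation. For every $q$ of degree at most $m$,
\[
0=\frac{\mathrm d}{\mathrm da}\Psi(q_0+aq)\Big|_{a=0}
=\E\big[(\eta(z)-\tfrac14)\,q(z)\big].\qedhere
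\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sq}]
Take $t,m,\eta$ from Lemma~\ref{lem:match}. Put $\lambda=d^{-(1-b)/4}$,
$\kappa=\lambda^{m+1}$ and $\tau=3\sqrt\kappa$. Then
$\tau\le3d^{-(1-b)\ln(1/\alpha)/32}$, which is less than $\alpha/4$ for large
$d$. Let $V$ be a set of $\lfloor e^{\lambda^2d/4}\rfloor$ unit vectors with
$|\ip{\bu}{\bv}|\le\lambda$ for all distinct $\bu,\bv\in V$. Such a set exists
by a union bound, because a random pair from $\{\pm1/\sqrt d\}^d$ violates the
condition with probability at most $2e^{-\lambda^2d/2}$.

\emph{The instances.} For $\bv\in V$, let $D_\bv$ have marginal $\gaus_d$ and
$\pr[y=1\mid\bx]=\eta(\ip{\bv}{\bx})$. Write
$g_\bv(\bx)=\eta(\ip{\bv}{\bx})-\frac14$. A classifier has $R_+=0$ under
$D_\bv$ exactly when its positive region lies in $\{\ip{\bv}{\bx}\ge t\}$, up
to a null set. Hence the optimal halfspace is $\sign(\ip{\bv}{\bx}-t)$, and its
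bias is $\alpha$. If $h$ is $\eps$-reliable for $D_\bv$, it follows that
$\pr[h(\bx)=1,\,y=1]\ge\alpha-\eps$, and so
\begin{equation}\label{eq:output}
\E\big[\ind\{h=1\}\,g_\bv\big]=\tfrac34\pr[h(\bx)=1,\,y=1]-\tfrac14R_+(h)
\ge\tfrac34\alpha-\eps>\tau .
\end{equation}

\emph{One function detects few instances.} Say that $F:\R^d\to[-2,2]$
\emph{detects} $\bv$ if $|\E[Fg_\bv]|>\tau$. The Hermite expansion of
$\eta-\frac14$ has no terms of degree at most $m$, and $\|g_\bv\|_2\le1$. By
Fact~\ref{fact:hermite}(a), $|\E[g_\bu g_\bv]|\le\kappa$ for distinct
$\bu,\bv\in V$. Let $U\subseteq V$ be the set of vectors that $F$ detects. For
suitable signs, Cauchy--Schwarz gives
\[
9\kappa|U|^2=(\tau|U|)^2\le\E\Big[F\sum_{\bv\in U}\pm g_\bv\Big]^2
\le4\big(|U|+\kappa|U|^2\big).
\]
Therefore $|U|\le1/\kappa$.

\emph{The oracle.} Suppose that the algorithm makes at most $M$ queries, each
of tolerance at least $\tau$. Let $D_0$ have marginal $\gaus_d$ and
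$\pr[y=1\mid\bx]=\frac14$. On the instance $D_\bv$, we answer a query $\psi$
with $\E_{D_0}[\psi]$ whenever this is legal. It is legal unless
$F_\psi(\bx)=\psi(\bx,1)-\psi(\bx,-1)$ detects $\bv$, because
$\E_{D_\bv}[\psi]-\E_{D_0}[\psi]=\E[F_\psi g_\bv]$.

Fix the algorithm's coins and consider the run in which every answer is
$\E_{D_0}[\psi]$, cut off after $M$ queries. Its queries and its output $h$, if
there is one, do not depend on $\bv$. If no query detects $\bv$, then this is
also the run on $D_\bv$, and by~\eqref{eq:output} it fails unless
$\ind\{h=1\}$ detects $\bv$. So the algorithm succeeds for at most
$(M+1)/\kappa$ vectors $\bv\in V$. Averaging over the coins,
\[
M+1\ \ge\ \tfrac23\,\kappa|V|\ \ge\
\exp\Big(\tfrac14d^{(1+b)/2}-O(d^b\ln d)\Big)\ \ge\ 2^{\sqrt d}+1.\qedhere
\]
\end{proof}

\begin{remark}[Range of Parameters]\label{rem:range}
The formal lower bound in~\cite[Appendix~C]{DRZ24} also requires $\alpha$ to be
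below a small constant. It assumes $\eps<\alpha/3$, while Theorem~\ref{thm:sq}
covers the whole range $\eps<\alpha/2$ announced in their main theorem. An
upper bound on $\log(1/\alpha)$ in terms of $d$ is implicit there, since their
query bound is $2^{d^{\Omega(1)}}d^{-\log(1/\alpha)}$.

Our exponent $b<1$ is essentially the best possible. Two halfspaces of the same
bias $\alpha$ and threshold, at angle $\theta$, disagree on mass
$O(\theta\alpha\sqrt{\log(1/\alpha)})$. For $\eps=\alpha/4$, searching a net
therefore takes $(\log(1/\alpha))^{O(d)}$ queries of tolerance
$\Omega(\alpha)$. This is complexity $d^{o(\log(1/\alpha))}$ once
$\log(1/\alpha)\ge d^{1+\Omega(1)}$.
\end{remark}

\section{Conclusions and Open Problems}

We have reproved both parts of the main theorem of~\cite{DRZ24} by short
arguments, and made the dependence on $\eps$ quasi-polynomial for every bias.
We did not optimize the exponent $K^4\log^3(1/\eps)$. Our method does not
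settle the question, raised in~\cite{DRZ24}, of whether complexity
$d^{O(\log(1/\alpha))}\poly(1/\eps)$ is attainable, because it pays for a run
of $\polylog(1/\eps)$ steps that cannot be verified one at a time. Finally,
Lemma~\ref{lem:grad} does not involve halfspaces. It would be interesting to
know whether it can replace the subspace searches in other moment-based
learners, such as those of~\cite{DKKTZ22,DIKM26}.

\begin{thebibliography}{DKKTZ22}\small

\bibitem[APS26]{APS26}
J.~Alman, S.~Patel, and R.~A. Servedio.
Learning functions of halfspaces. arXiv:2603.08700, 2026.

\bibitem[BKS15]{BKS15}
B.~Barak, J.~A. Kelner, and D.~Steurer.
Dictionary learning and tensor decomposition via the sum-of-squares method.
In \emph{STOC}, 2015.

\bibitem[BL91]{BL91}
J.~M. Borwein and A.~S. Lewis.
Duality relationships for entropy-like minimization problems.
\emph{SIAM J. Control Optim.}, 29(2):325--338, 1991.

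\bibitem[DIKM26]{DIKM26}
I.~Diakonikolas, G.~Iakovidis, D.~M. Kane, and M.~Ma.
Gaussian partitioning for reliable learning of multi-index models.
arXiv:2611.05264, 2026.

\bibitem[DKKTZ21]{DKKTZ21}
I.~Diakonikolas, D.~M. Kane, V.~Kontonis, C.~Tzamos, and N.~Zarifis.
Agnostic proper learning of halfspaces under Gaussian marginals.
In \emph{COLT}, 2021.

\bibitem[DKKTZ22]{DKKTZ22}
I.~Diakonikolas, D.~M. Kane, V.~Kontonis, C.~Tzamos, and N.~Zarifis.
Learning general halfspaces with general Massart noise under the Gaussian
distribution. In \emph{STOC}, 2022.

\bibitem[DKPZ21]{DKPZ21}
I.~Diakonikolas, D.~M. Kane, T.~Pittas, and N.~Zarifis.
The optimality of polynomial regression for agnostic learning under Gaussian
marginals in the SQ model. In \emph{COLT}, 2021.

\bibitem[DKS17]{DKS17}
I.~Diakonikolas, D.~M. Kane, and A.~Stewart.
Statistical query lower bounds for robust estimation of high-dimensional
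Gaussians and Gaussian mixtures. In \emph{FOCS}, 2017.

\bibitem[DRZ24]{DRZ24}
I.~Diakonikolas, L.~Ren, and N.~Zarifis.
Reliable learning of halfspaces under Gaussian marginals.
arXiv:2411.11238, 2024.

\bibitem[FGRVX17]{FGRVX17}
V.~Feldman, E.~Grigorescu, L.~Reyzin, S.~Vempala, and Y.~Xiao.
Statistical algorithms and a lower bound for detecting planted cliques.
\emph{J. ACM}, 64(2), 2017.

\bibitem[Jan97]{Jan97}
S.~Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.

\bibitem[KKM12]{KKM12}
A.~T. Kalai, V.~Kanade, and Y.~Mansour.
Reliable agnostic learning. \emph{J. Comput. Syst. Sci.}, 78(5), 2012.

\bibitem[MSS16]{MSS16}
T.~Ma, J.~Shi, and D.~Steurer.
Polynomial-time tensor decompositions with sum-of-squares.
In \emph{FOCS}, 2016.

\bibitem[O'D14]{OD14}
R.~O'Donnell. \emph{Analysis of Boolean Functions}.
Cambridge University Press, 2014.

\bibitem[Sz\"o09]{Szo09}
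B.~Sz\"or\'enyi.
Characterizing statistical query learning: simplified notions and proofs.
In \emph{ALT}, 2009.

\bibitem[TV26]{TV26}
S.~Tikhonov and A.~Vasilyan.
Proper agnostic learning of functions of halfspaces under Gaussian marginals.
arXiv:2605.27594, 2026.

\end{thebibliography}

\end{document}
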